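\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\PC}{{\rm P}\mathbb C}
\newcommand{\PR}{{\rm P}\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\tp}{{\rm T}}
\newcommand{\iu}{{\rm i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Wilkinson-type bounds for structured defectivity measures]
{Sharp Wilkinson-type bounds for real and pattern-structured defectivity measures}
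\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A18, 15A12, 65F35}
\keywords{Distance to defectivity, Wilkinson problem, eigenvalue condition number,
real perturbations, sparsity pattern.}

\begin{abstract}
Let $A$ be a matrix with distinct eigenvalues and $\|A\|_2\le1$, and suppose that one
eigenvalue has condition number at least $1/\delta$. By a theorem of Wilkinson, a complex
perturbation of norm $O(\delta)$ makes $A$ defective, whatever the dimension. We determine
what remains of this theorem for real and for sparse perturbations. For real matrices of
order at most $n$, with $n\ge3$ and $0<\delta\le1$, the largest possible distance from the
real defective matrices is $\min\{n\delta,\delta^{3/4}\}$, up to absolute constants. For
complex perturbations with a prescribed sparsity pattern, the distance, truncated at $1$, is
$O(n^4\delta^{1/(n-1)})$, and no larger exponent is valid for all patterns. For real
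perturbations with a prescribed pattern no bound that vanishes with $\delta$ is possible: for
each $n\ge7$ there is a pattern in which the condition numbers are unbounded on a ball free
of defective matrices. As a consequence, for this pattern the $\delta$-distance to
defectivity of Butt\`a, Guglielmi, Manetta and Noschese fails, on an open set of matrices, to
converge to the distance to defectivity as $\delta\to0$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}

Let $n\ge2$, let $\K=\C$ or $\K=\R$, and denote by ${\rm P}\K^{n,n}$ the space of matrices in
$\K^{n,n}$ that vanish outside a sparsity pattern ${\rm P}$. For $\cS=\K^{n,n}$ or
$\cS={\rm P}\K^{n,n}$, the distance to defectivity of $A\in\cS$ is
\[
w_\cS(A)=\inf\{\|A-B\|_F\colon B\in\cS\ \mbox{is defective}\}\;.
\]
We write $w_\C$, $w_\R$, $w_{\PC}$ and $w_{\PR}$ in the four cases. A simple eigenvalue
$\lambda$ with unit right and left eigenvectors $x$ and $y$ has condition number
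$\kappa(\lambda)=1/|y^Hx|$, which is the norm of its spectral projection. If $A$ has distinct
eigenvalues, $\kappa(A)$ denotes the largest of their condition numbers.

It has been known since the work of Ruhe \cite{Ruh70} and Wilkinson \cite{Wil72} that an
ill-conditioned eigenvalue betrays a nearby defective matrix; see also Demmel \cite{Dem87}.
Wilkinson's estimate gives
\begin{equation}
\label{eq:wil}
\|A\|_2\le1\;,\quad \kappa(A)\ge1/\delta\qquad\Longrightarrow\qquad w_\C(A)\le2\delta\;.
\end{equation}
The distance $w_\C$ was later characterized through pseudospectra in \cite{AB05,ABBO11}.

Butt\`a, Guglielmi, Manetta and Noschese \cite{BGMN14} turned the principle behind
\eqref{eq:wil} into a method for all four distances. They decrease $|y^Hx|$ along a gradient
flow in $\cS$ and look for the smallest perturbation that brings it down to a threshold
$\delta$. The norm of this perturbation, called the $\delta$-distance to defectivity, serves
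as an approximation of $w_\cS(A)$. A uniform bound on the error of this approximation amounts
to a structured version of \eqref{eq:wil}. Further methods for real or structured distances
are given in \cite{UKG23,LSS26}, and \cite{NP26} is a recent survey. To our knowledge,
however, no version of \eqref{eq:wil} is available for a nonreal eigenvalue under real
perturbations, or for general patterns. One might expect realness to cost only a constant,
since Byers and Kressner \cite{BK04} showed that it lowers the condition number by a factor
of at most $\sqrt2$.

We show that this expectation is wrong, and that the three structured cases behave in three
different ways. Let $A$ have distinct eigenvalues and satisfy the hypotheses of
\eqref{eq:wil}.
\begin{enumerate}
\item[1)] \emph{Real perturbations.} Let $\omega(n,\delta)$ be the supremum of $w_\R(A)$ over
all such real matrices of order between $2$ and $n$. For $n\ge3$ and $0<\delta\le1$,
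\begin{equation}
\label{eq:main}
C_0^{-1}\min\{n\delta,\delta^{3/4}\}\le\omega(n,\delta)
\le\min\{300\,n\delta,\,14\,\delta^{3/4}\}\;,
\end{equation}
with an absolute constant $C_0$. Thus the linear bound loses exactly a factor of order $n$,
and the best dimension-free exponent is $3/4$.
\item[2)] \emph{Complex patterns.} For every pattern,
$\min\{w_{\PC}(A),1\}\le C_1n^4\delta^{1/(n-1)}$ with an absolute constant $C_1$. For the
bidiagonal pattern the exponent cannot be increased.
\item[3)] \emph{Real patterns.} For every $n\ge7$ there is a pattern for which $w_{\PR}(A)$
can stay bounded away from zero as $\delta\to0$.
\end{enumerate}

Section \ref{sec:2} recalls the classical estimate. The upper and lower bounds in
\eqref{eq:main} are proved in Sections \ref{sec:3} and \ref{sec:4}. Sections \ref{sec:5} and
\ref{sec:6} treat complex and real patterns, and Section \ref{sec:7} draws the consequences
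for the $\delta$-distance.

\section{The complex case}
\label{sec:2}

The following lemma is classical, and its second part is Wilkinson's argument \cite{Wil72}.
We include the proof because it also covers real eigenvalues of real matrices. Norms without
a subscript are Euclidean or spectral norms.

\begin{lemma}
\label{lem:wil}
Let $A\in\K^{n,n}$ with $\|A\|\le1$.
\begin{enumerate}
\item[1)] $w_\K(A)$ is the distance from $A$ to the matrices in $\K^{n,n}$ with a multiple
eigenvalue, and $w_\K(A)\le\sqrt2$.
\item[2)] If $\lambda\in\K$ is a simple eigenvalue of $A$, then $w_\K(A)\le2/\kappa(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) A semisimple multiple eigenvalue becomes defective after an arbitrarily small change of the
(real or complex) Jordan form. If the Schur form of $A$ over $\K$ is triangular, replace two
diagonal entries by their mean, at cost at most $\sqrt2$. Otherwise it has a $2\times2$ block,
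whose diagonal entries may be assumed equal, and we delete one of its off-diagonal entries.

2) In an orthonormal basis of $\K^n$ we have
$A=\left(\begin{smallmatrix}\lambda&a^H\\0&B\end{smallmatrix}\right)$, with left eigenvector
$(1,u^H)$ and $\|u\|^2=\kappa(\lambda)^2-1$. If $\kappa(\lambda)\le\sqrt2$ we use 1). Otherwise
$\lambda$ is an eigenvalue of $B+ua^H/\|u\|^2$, whence
$w_\K(A)\le1/\|u\|\le\sqrt2/\kappa(\lambda)$.
\end{proof}

\section{The real structured case}
\label{sec:3}

In this section $A\in\R^{n,n}$ has distinct eigenvalues, $\|A\|\le1$, and
$w=w_\R(A)\in(0,\sqrt2]$. We fix an eigenvalue $\lambda$ with $h=\Im\lambda\in(0,1]$ and unit
eigenvectors $x,y$.

Normalizing the longer of $\Re x,\Im x$ and the longer of $\Re y,\Im y$, we obtain real unit
vectors $c,b$ with $|c^\tp x|\,|y^Hb|\ge1/2$. After a small change of $b$ and $c$, this product
is still at least $1/3$, and every eigenvalue of $A$ is a pole of $c^\tp(zI-A)^{-1}b$. Set
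\[
f(z)=\frac1{c^\tp(zI-A)^{-1}b}\;,\qquad v(z)=f(z)\,(zI-A)^{-1}b\;.
\]
Then $f$ is a real rational function of degree $n$, its zeros are the eigenvalues of $A$, and
\begin{equation}
\label{eq:rho}
\varrho:=|f'(\lambda)|\le3/\kappa(\lambda)\;.
\end{equation}
The vector $v$ is holomorphic wherever $f$ is, and
\begin{equation}
\label{eq:v}
(zI-A)v(z)=f(z)b\;,\qquad c^\tp v(z)=1\;.
\end{equation}
In particular $\|v(z)\|\ge1$ and $|z|\le1+|f(z)|$. For $\ell\in\R^n$ we have
\[
\det(zI-A-b\ell^\tp)=\frac{\det(zI-A)}{f(z)}\,\big(f(z)-\ell^\tp v(z)\big)\;,
\]
where the first factor is a polynomial. Hence a zero of $f-\ell^\tp v$ is an eigenvalue of
$A+b\ell^\tp$, and a multiple zero can occur only if $\|\ell\|\ge w$.

The next lemma is a real rank-one variant of the separation of pseudospectral components in
\cite{AB05}.

\begin{lemma}
\label{lem:sep}
Let $\rho<w$ and let $U\subset\C$ be connected. If every $z\in U$ is an eigenvalue of some
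$A+b\ell^\tp$ with $\ell\in\R^n$ and $\|\ell\|\le\rho$, then $U$ contains at most one
eigenvalue of $A$.
\end{lemma}

\begin{proof}
On the ball $\|\ell\|\le\rho$ the eigenvalues of $A+b\ell^\tp$ are distinct, so they are given
by continuous functions $\lambda_1(\ell),\dots,\lambda_n(\ell)$. For fixed $z$ the function
$\det(zI-A-b\ell^\tp)$ is affine in $\ell$, so its zero set in the ball is convex. This set is
the disjoint union of the closed sets $\{\ell\colon\lambda_j(\ell)=z\}$, hence at most one of
them is nonempty. The ranges of the $\lambda_j$ are therefore disjoint compact sets, each
containing one eigenvalue of $A$, and $U$ lies in one of them.
\end{proof}

\subsection{The linear bound}

\begin{proposition}
\label{prop:lin}
We have $w\le96\,n\varrho$.
\end{proposition}

\begin{proof}
Choose $0<\sigma<h/(2n)$ so that $f$ has no zero on the line $\Im z=\sigma$, and put
$\tau=w/4$ and $\eta=\tau\sigma\le\tau/4$. For real $t_0,t_1$ with $|t_1|\le\tau$, let
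$\ell^\tp=c^\tp(t_0I+t_1A)/(1-t_1c^\tp b)$. By \eqref{eq:v},
\[
f(z)-\ell^\tp v(z)=\frac{f(z)-t_0-t_1z}{1-t_1c^\tp b}\;.
\]
If this function vanishes at a point where $|f|\le\eta$, then $|t_0|\le\eta+\tau(1+\eta)$.
Since $\tau\le\sqrt2/4$, it follows that
\[
\|\ell\|\le\frac{2\tau+\eta+\tau\eta}{1-\tau}\le3.7\,\tau<w\;.
\]
This has two consequences.
\begin{itemize}
\item[(a)] If $\xi\in\R$ and $|f(\xi)|\le\eta$, then $|f'(\xi)|>\tau$. Otherwise the tangent
line $t_0+t_1z$ to $f$ at $\xi$ would produce a multiple zero.
\item[(b)] Let $U$ be the component of $\{z\colon\Im z>\sigma,\ |f(z)|<\eta\}$ that contains
$\lambda$. Then $\lambda$ is the only zero of $f$ in $U$. Indeed, for $z\in U$ we can write
$f(z)=t_0+t_1z$ with $t_0$ real and $t_1=\Im f(z)/\Im z\in[-\tau,\tau]$, so that Lemma
\ref{lem:sep} applies.
\end{itemize}
Define
\[
J(\zeta)=\int_\R\log^+\frac{\eta}{|f(\xi+\iu\zeta)|}\dd\xi\;.
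\]
By (a), and since $f$ takes each value at most $n$ times,
\[
J(0)\le\frac n\tau\int_{-\eta}^{\eta}\log\frac\eta{|t|}\dd t=2n\sigma\;.
\]
Moreover,
$\big|\partial_\zeta\log|f(\xi+\iu\zeta)|\big|\le
\sum_\alpha|\zeta-\Im\alpha|/|\xi+\iu\zeta-\alpha|^2$, where $\alpha$ runs over the finite
zeros and poles of $f$. There are at most $2n$ terms, and each has integral at most $\pi$ in
$\xi$. Therefore $J(\sigma)\le2n\sigma(1+\pi)\le(1+\pi)h$.

Let $H\ge0$ be the Poisson integral of $\log^+(\eta/|f|)$ in the half-plane $\Im z>\sigma$.
The set $U$ is bounded, and by (b) the function
\[
u(z)=\log\left|\frac{\eta\,(z-\lambda)}{f(z)(z-\bar\lambda)}\right|
\]
is harmonic in $U$ and continuous on its closure. At each point of $\partial U$ either
$\Im z=\sigma$ or $|f|=\eta$, and in both cases $u\le H$. By the maximum principle,
\[
\log\frac{\eta}{2h\varrho}=u(\lambda)\le H(\lambda)\le\frac{J(\sigma)}{\pi(h-\sigma)}
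\le\frac{4(1+\pi)}{3\pi}<\log6\;.
\]
Thus $w\sigma\le48\,h\varrho$, and we let $\sigma$ tend to $h/(2n)$.
\end{proof}

\subsection{The dimension-free bound}

We combine two estimates, the first effective when $\lambda$ is close to the real axis and the
second when it is far from it.

\begin{proposition}
\label{prop:free}
We have $w^{3/2}\le12\,h\varrho$ and $w\le9\varrho/h^2$.
\end{proposition}

\begin{proof}
Let $\theta(z)$ be the smaller singular value of the $n\times2$ matrix
$(\Re v(z),\Im v(z))$. It vanishes for real $z$. Suppose that $\theta=\theta(z)>0$ at
$z=\xi+\iu\zeta$, and put $\rho=|f(z)|/\theta$. There is a real $\ell$ with $\|\ell\|\le\rho$
and $\ell^\tp v(z)=f(z)$, and then $B=A+b\ell^\tp$ satisfies $Bv(z)=zv(z)$. Up to a unimodular
factor, $v(z)=\alpha p+\iu\theta q$ with $p,q$ real and orthonormal and $\alpha\ge\theta$. As
$\|v(z)\|\ge1$, we have $\alpha^2\ge1/2$. Separating real and imaginary parts,
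\[
Bp=\xi p-(\zeta\theta/\alpha)\,q\;,\qquad Bq=\xi q+(\zeta\alpha/\theta)\,p\;.
\]
The second relation gives $|\zeta|\alpha/\theta\le1+\rho$. The real matrix
$B+(\zeta\theta/\alpha)qp^\tp$ has the multiple eigenvalue $\xi$, and so
\begin{equation}
\label{eq:theta}
w\le\rho+2(1+\rho)\theta^2\;.
\end{equation}
Put $\theta_0=\sqrt w/3$ and $\eta=w\theta_0/2$, and let $U$ be the component of
$\{|f|<\eta\}$ containing $\lambda$. No point of $U$ has $\theta=\theta_0$, since there
$\rho<w/2<1$ and \eqref{eq:theta} would give $w<w/2+4w/9$. At $\lambda$ we have $\theta>0$,
because $v(\lambda)$ is an eigenvector for a nonreal eigenvalue, and \eqref{eq:theta} with
$\rho=0$ gives $\theta(\lambda)>\theta_0$. Hence $\theta>\theta_0$ throughout $U$. It follows
that $U$ lies in the upper half-plane and, by Lemma \ref{lem:sep} with $\rho=w/2$, that
$\lambda$ is the only zero of $f$ in $U$. The function
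$\eta(z-\lambda)/\big(f(z)(z-\bar\lambda)\big)$ is thus holomorphic in the bounded set $U$, and
it has modulus at most $1$ on $\partial U$. Its value at $\lambda$ gives $\eta\le2h\varrho$,
which is the first inequality.

For the second we may assume $\varrho\le h^2/5$, since $w\le\sqrt2$. For
$s=(s_0,s_1)\in\R^2$ put $T_s=s_0I+s_1(A-\Re\lambda\,I)$ and
\[
\ell^\tp=c^\tp T_s(A-\bar\lambda I)(A-\lambda I)\;.
\]
Then $\ell$ is real, $\|T_s\|\le\sqrt5\,\|s\|$, $\|\ell\|\le9\|s\|$, and
$\ell^\tp v(\lambda)=0$. Differentiating \eqref{eq:v} gives
$(A-\lambda I)v'(\lambda)=v(\lambda)-f'(\lambda)b$, so
\[
\ell^\tp v'(\lambda)=2\iu h\,(s_0+\iu hs_1)-f'(\lambda)\,c^\tp T_s(A-\bar\lambda I)b\;.
\]
This is a real-linear map $\R^2\to\C$ of modulus at least
$(2h^2-2\sqrt5\,\varrho)\|s\|\ge h^2\|s\|$. It therefore takes the value $f'(\lambda)$ at some
$s$ with $\|s\|\le\varrho/h^2$. For this $s$, the point $\lambda$ is a multiple zero of
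$f-\ell^\tp v$, and so $w\le\|\ell\|\le9\varrho/h^2$.
\end{proof}

\begin{theorem}
\label{thm:up}
If $A\in\R^{n,n}$ has distinct eigenvalues, $\|A\|\le1$ and $\kappa(A)\ge1/\delta$, then
\[
w_\R(A)\le\min\{300\,n\delta,\,14\,\delta^{3/4}\}\;.
\]
\end{theorem}

\begin{proof}
If $\kappa(A)$ is attained at a real eigenvalue, Lemma \ref{lem:wil} gives a stronger bound.
Otherwise it is attained at some $\lambda$ with $h>0$, and $\varrho\le3\delta$ by
\eqref{eq:rho}. Proposition \ref{prop:lin} gives the first bound. Proposition \ref{prop:free}
gives $w^4\le(12h\varrho)^2\cdot9\varrho/h^2=6^4\varrho^3$, and $6\cdot3^{3/4}<14$.
\end{proof}

\section{Sharpness in the real case}
\label{sec:4}

The proof of Proposition \ref{prop:lin} suggests looking for a real rational function which is
steep on the whole real axis and flat at one nonreal zero. We obtain the steepness from many
real poles with small residues. The residues must still be large enough to keep their signs
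under all admissible perturbations, and this is where the exponent $3/4$ arises.

\subsection{The matrices}

Let $p\ge20$ be an integer and $m=p^2$. Let $k$ be the odd integer for which $a=2^{3-k}$ lies
in $(m^{-3}/4,m^{-3}]$. Choose $h>0$ with $\sigma:=hp\le1/200$, and put
$\tau=amh^2=a\sigma^2$. For the $N=2(m-p)+1$ integers $j$ with $|j|\le m-p$, set
\[
d_j=\frac{hj}{m-|j|}\;,\qquad s_j=\frac{hm}{(m-|j|)^2}\;,\qquad b_j=\sqrt\tau\,s_j\;,
\]
and let $D=\diag(d_j)$ and $b=(b_j)\in\R^N$. The distance from $d_j$ to an adjacent node lies
between $s_j/2$ and $2s_j$, and $h+|d_j|=hm/(m-|j|)$. Since
$\sqrt\tau\le h/m\le s_j\le h$,
\begin{equation}
\label{eq:sizes}
\|D\|=h(p-1)\le\sigma\;,\qquad b_j\ge\tau\;,\qquad\|b\|^2\le2\tau\sigma^2\;.
\end{equation}
Define the real number $\beta$ by the condition $\Psi(-h^2)=0$, where
\[
\Psi(t)=t^{(k-1)/2}+at+\beta+\sum_j\frac{b_j^2}{d_j^2-t}\;.
\]
Let $F$ be the companion matrix of $\varphi(z)=z^k+az^3+\beta z$, with ones on the
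superdiagonal and last row $(0,-\beta,0,-a,0,\dots,0)$. Our matrix is
\begin{equation}
\label{eq:A}
A=\begin{pmatrix}F&e_kb^\tp\\ be_1^\tp&D\end{pmatrix}\;.
\end{equation}
Its order is $k+N\le2m$, because $k\le5+6\log_2p$.

\begin{lemma}
\label{lem:kappa}
We have $|\beta|\le\tau/4$ and $\|A\|\le2$. The numbers $\pm\iu h$ are eigenvalues of $A$, and
$A$ has at least $N+1$ distinct real eigenvalues. If $\iu h$ is simple, then
$\kappa(\iu h)\ge m/(20\tau)$.
\end{lemma}

\begin{proof}
From $d_j^2+h^2\ge(h+|d_j|)^2/2$ we get
\[
\frac{b_j^2}{d_j^2+h^2}\le\frac{2\tau}{(m-|j|)^2}\;,\qquad
\frac{b_j^2}{(d_j^2+h^2)^2}\le\frac{4a}m\;.
\]
As $kh^{k-3}\le a$, it follows that
\[
|\beta|\le\frac{2\tau}m+\frac{4\tau}{p-1}\le\frac\tau4\;,\qquad|\Psi'(-h^2)|\le10\,a\;.
\]
In particular $\|A\|\le1+a+|\beta|+2\|b\|\le2$. Solving the linear system with matrix $zI-A$
and right-hand side $e_k$, and using the symmetry of the nodes, we find
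\[
e_1^\tp(zI-A)^{-1}e_k=\frac1{\Phi(z)}\;,\qquad
\Phi(z)=\varphi(z)-\sum_j\frac{b_j^2}{z-d_j}=z\Psi(z^2)\;.
\]
The zeros of $\Phi$, among them $\pm\iu h$, are thus eigenvalues. On each of the $N+1$
intervals into which the nodes divide $\R$, the function $\Phi$ runs from $-\infty$ to
$+\infty$ and so has a zero. Finally, if $\iu h$ is simple, then $1/\Phi'(\iu h)$ is an entry
of its spectral projection, and $|\Phi'(\iu h)|=2h^2|\Psi'(-h^2)|\le20\tau/m$.
\end{proof}

\subsection{Their distance to defectivity}

\begin{proposition}
\label{prop:robust}
There is an absolute constant $\gamma>0$ such that, with $A$ as in \eqref{eq:A}, the matrix
$A+E$ has distinct eigenvalues for every real $E$ with $\|E\|\le\gamma\tau$.
\end{proposition}

\begin{proof}
\emph{Reduction.} Let $G(z)$ be the submatrix of $zI-A-E$ in rows $1,\dots,k-1$ and columns
$2,\dots,k$. For $E=0$ it equals $-I$ plus $z$ times a shift, so $\|G(z)^{-1}\|\le8$ for
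$|z|\le7/8$. If $\gamma$ is small, $G(z)$ remains invertible on this disk, and its Schur
complement in $zI-A-E$ is
\[
L(z)=\begin{pmatrix}\varphi(z)&-b^\tp\\-b&zI-D\end{pmatrix}+K(z)\;.
\]
Here $K$ is holomorphic, real on the real axis, and bounded in norm by an absolute constant
times $\|E\|$, since all blocks of $zI-A$ have norm at most $3$. By Cauchy's estimate we can
fix an absolute $\gamma$ such that
\begin{equation}
\label{eq:K}
\|K(z)\|,\ \|K'(z)\|\le\vartheta\tau\quad\mbox{for }|z|\le3/4\;,\qquad\vartheta=10^{-3}\;.
\end{equation}
In this disk the eigenvalues of $A+E$ are the zeros of $\det L$, with multiplicities.

\emph{Location of the eigenvalues.} The rays on which $z^{k-3}>0$ divide the annulus
$1/4<|z|<3/4$ into $k-3$ open sectors. None of them meets the real axis, because $k-3$ is
even, and each contains one zero of $z^k+az^3$. On their boundaries, which include the circle
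$|z|=1/4$, we have $|z^k+az^3|\ge a/128$. Put $L_1(z)=\diag(z^k+az^3,zI)$ and
$W=\diag(a^{-1/2},I)$. On these boundaries $\|(WL_1W)^{-1}\|\le128$, whereas
\[
\|W(L-L_1)W\|\le\frac{|\beta|}a+\frac{\|b\|}{\sqrt a}+\|D\|+\frac{\vartheta\tau}a
\le\sigma+2\sigma^2<\frac1{128}\;.
\]
So $L_1+t(L-L_1)$ is invertible there for $0\le t\le1$. By the argument principle, $A+E$ has
one eigenvalue in each sector and $N+3$ eigenvalues in $|z|<1/4$. These are all its
eigenvalues.

\emph{The real eigenvalues are simple.} Suppose that $\xi\in(-1/4,1/4)$ is a multiple zero of
$\det L$. Then there are nonzero real vectors $u,v$ with
\[
L(\xi)u=0\;,\qquad v^\tp L(\xi)=0\;,\qquad v^\tp L'(\xi)u=0\;.
\]
This follows from Jacobi's formula if $L(\xi)$ has nullity one, and from a dimension count
otherwise. Write $u=(u_*,\hat u)$ with $\hat u=(u_i)\in\R^N$, and similarly for $v$. By
\eqref{eq:K},
\begin{equation}
\label{eq:neg}
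\varphi'(\xi)u_*v_*+\hat v^\tp\hat u\le\vartheta\tau\|u\|\,\|v\|\;.
\end{equation}
Since $b_i\ge\tau$, the last $N$ rows of $L(\xi)u=0$ give
\begin{equation}
\label{eq:rows}
|(\xi-d_i)u_i-b_iu_*|\le\vartheta b_i\|u\|\qquad\mbox{for all }i\;,
\end{equation}
and the same holds for $v$, because $L-K$ is symmetric. Put $g_i=b_i/(\xi-d_i)$, with
$\|g\|=\infty$ if $\xi$ is a node, and let $d_j$ be a node nearest to $\xi$. For $i\ne j$ we
have $|\xi-d_i|\ge s_i/4$, and hence
\begin{equation}
\label{eq:tail}
\sum_{i\ne j}g_i^2\le32\,m\tau\le10^{-4}\;.
\end{equation}
There are two cases.
\begin{itemize}
\item[(i)] $\|g\|\le2$. By \eqref{eq:rows}, $\|\hat u-u_*g\|\le\vartheta\|g\|\,\|u\|$, which
implies $\|u\|\le4|u_*|$. The same is true of $v$. Normalize $u_*=v_*=1$. Then $\hat u$ and
$\hat v$ lie within $4\vartheta\|g\|$ of $g$, so $\hat v^\tp\hat u\ge\|g\|^2/2$. As $k$ is odd,
$\varphi'(\xi)\ge3a\xi^2-\tau/4$, and \eqref{eq:neg} yields
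\[
3a\xi^2+\|g\|^2/2\le\tau/4+16\,\vartheta\tau<\tau/2\;.
\]
If $|\xi|\le h(p-1)$, then $|\xi-d_j|\le s_j$ and $\|g\|^2\ge\tau$. If $|\xi|>h(p-1)$, then
$3a\xi^2\ge\tau$. Both alternatives contradict the last inequality.
\item[(ii)] $\|g\|>2$. By \eqref{eq:tail}, $|\xi-d_j|\le b_j$. Normalize $\|u\|=\|v\|=1$ with
$u_j,v_j\ge0$. Then \eqref{eq:rows} and \eqref{eq:tail} give $|u_*|\le u_j+\vartheta$ and
$\sum_{i\ne j}u_i^2\le0.02^2$, whence $u_j\ge0.4$. The same is true of $v$, so
$\hat v^\tp\hat u\ge0.15$. Since $|\varphi'(\xi)|\le a\le m^{-3}$, this contradicts
\eqref{eq:neg}.
\end{itemize}

\emph{Conclusion.} By Lemma \ref{lem:kappa}, the $N+3$ eigenvalues of $A$ in $|z|<1/4$ are
$\pm\iu h$ and $N+1$ real numbers. Along $A+tE$, $0\le t\le1$, all real eigenvalues are
simple, so their number is constant. Thus $A+E$ has $N+1$ simple real eigenvalues and one
nonreal conjugate pair in the disk, and one eigenvalue in each sector. All are distinct.
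\end{proof}

\begin{theorem}
\label{thm:low}
There is an absolute constant $C_0$ such that
$\omega(n,\delta)\ge C_0^{-1}\min\{n\delta,\delta^{3/4}\}$ for all $n\ge3$ and $0<\delta\le1$.
\end{theorem}

\begin{proof}
Put $M=\min\{n/2,(8000\,\delta)^{-1/4}\}$, so that
$\min\{n\delta,\delta^{3/4}\}\le10M\delta$.

If $M\ge400$, take $p=\lfloor\sqrt M\rfloor$, so that $M/2\le m\le M$. Define $h$ by
$20ah^2=\delta$. This choice is admissible, since $\sigma^2=mh^2\le m^4\delta/5\le200^{-2}$,
and it gives $\tau=m\delta/20$. By Lemma \ref{lem:kappa} and Proposition \ref{prop:robust},
the matrix $A/2$ has order at most $n$, norm at most $1$ and distinct eigenvalues, and
\[
\kappa(A/2)\ge1/\delta\;,\qquad w_\R(A/2)\ge\gamma\tau/2\ge\gamma M\delta/80\;.
\]

If $M<400$, a lower bound of order $\delta$ suffices. Let $A$ be the companion matrix of
$z^3+\delta z$. Then $\|A\|\le2$, and $\kappa(A)\ge1/\delta$ because $1/(z^3+\delta z)$ is an
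entry of the resolvent. A real perturbation of norm at most a small absolute multiple of
$\delta$ changes each coefficient of the characteristic polynomial by at most $\delta/4$. The
perturbed cubic has positive derivative on $\R$, and hence distinct zeros. Again $A/2$ is the
required matrix.
\end{proof}

\begin{remark}
The lower bound was proved for perturbations measured in the spectral norm, so
\eqref{eq:main} holds for that norm as well. In particular, for $\delta\le n^{-4}$ there are
real matrices of order at most $n$ and norm at most $1$ whose real distance to defectivity
exceeds the bound in \eqref{eq:wil} by a factor of order $n$.
\end{remark}

\section{Extension to complex sparsity patterns}
\label{sec:5}

Within a pattern, a matrix with a multiple eigenvalue need not be a limit of defective
matrices, as the diagonal pattern shows. So we must allow eigenvalues to cross. We bound
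$\log\kappa(A)$ by its average over a ball, and then estimate $\kappa$ at a typical point of
the ball. Logarithmic means along rank-one perturbations are used for a different purpose by
Colbrook \cite{Col26}.

\begin{lemma}
\label{lem:sub}
Let $M\in\C^{n,n}$ have distinct eigenvalues, let $u,v\in\C^n$, and suppose that $M+suv^\tp$
is diagonalizable for all complex $s$ with $|s|<R$. Then, for $0<\rho<R$,
\[
\log\kappa(M)\le\frac1{2\pi}\int_0^{2\pi}\log\kappa(M+\rho e^{\iu t}uv^\tp)\dd t\;.
\]
\end{lemma}

\begin{proof}
Outside a finite set of values of $s$, the eigenvalues are distinct and the spectral
projections are locally holomorphic, so $\log\kappa(M+suv^\tp)$ is subharmonic. If it is
bounded near each exceptional point $s_0$, it extends to a subharmonic function on the disk,
and the lemma follows.

Let $\mu$ be a multiple eigenvalue of $M_0=M+s_0uv^\tp$. Put $X(z)=(zI-M_0)^{-1}$ and
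$g(z)=v^\tp X(z)u$. Since $M_0$ is diagonalizable, $X$ has a simple pole at $\mu$. The
polynomial
\[
\det(zI-M_0-tuv^\tp)=\det(zI-M_0)\,(1-tg(z))
\]
has simple zeros for small $t\ne0$. Hence $\mu$ has multiplicity two and is a pole of $g$. The
two eigenvalues near $\mu$ are $\mu$ itself and a solution $z$ of $tg(z)=1$. By the
Sherman--Morrison formula, the projection associated with $z$ is $-X(z)uv^\tp X(z)/g'(z)$. It
stays bounded as $z\to\mu$, because $g'$ has a double pole. The sum of the two projections is
bounded, hence so is the other one.
\end{proof}

Let $A\in\PC^{n,n}$ have distinct eigenvalues and $\|A\|\le1$. If $\PC^{n,n}$ contains a
permutation matrix, call it $Q$ and put $k=n$. Otherwise all matrices in $\PC^{n,n}$ are
singular. As $0$ is then a simple eigenvalue of $A$, some principal minor of order $n-1$, say
the one omitting the index $\nu$, is nonzero. In this case $\PC^{n,n}$ contains a matrix $Q$
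which is a permutation matrix of order $k=n-1$ with a zero row and column inserted at position
$\nu$, and $(\nu,\nu)$ is outside the pattern.

In both cases write $Q=Q_1+\dots+Q_k$ as a sum of matrix units, and set
\[
M(d)=A+\sum_{l=1}^kd_lQ_l\;,\qquad d\in\C^k\;.
\]
Let $Z$ be the set of $d$ for which $M(d)$ has a multiple eigenvalue, and let
$R(d)=\min\{1,\dist(d,Z)\}$. The set $Z$ is the zero set of a nonzero polynomial of degree at
most $n^2$.

\begin{lemma}
\label{lem:typ}
If $\|d\|\le1$ and $d\notin Z$, then $\kappa(M(d))\le(128\,n/R(d))^{n-1}$.
\end{lemma}

\begin{proof}
Write $R=R(d)$. On the open ball of radius $R$ about $d$ the eigenvalues are distinct
holomorphic functions $\lambda_1,\dots,\lambda_n$. Fix $d'$ with $\|d'-d\|\le R/2$, and vary
only the $l$-th coordinate, in a disk of radius $R/2$ about $d'_l$. The characteristic
polynomial is affine in this coordinate. So a number which is an eigenvalue at two points of
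the disk is the value of a constant branch, and no other branch takes that value. Consequently
$\lambda_i$ is either constant on the disk, or is injective and omits $\lambda_j(d')$ for
$j\ne i$. Koebe's one-quarter theorem gives
\[
|\partial_l\lambda_i(d')|\le\frac8R\,|\lambda_i(d')-\lambda_j(d')|\;,\qquad j\ne i\;.
\]
Put $\rho=R/(16n)$, and for $|s|\le\rho$ let $\mu_i(s)=\lambda_i(d+s(1,\dots,1))$. These are the
eigenvalues of $M(d)+sQ$, and $|\mu_i'|\le|\mu_i-\mu_j|/(2\rho)$. With
$\gamma_{ij}=|\mu_i(0)-\mu_j(0)|$, Gronwall's inequality gives
$|\mu_i(s)-\mu_j(s)|\le e^{|s|/\rho}\gamma_{ij}$. Integrating the bound on the derivatives, we
obtain
\begin{equation}
\label{eq:move}
|\mu_i(0)-\mu_i(s)|\le\gamma_{ij}\;,\qquad|\mu_i(0)-\mu_j(s)|\le2\gamma_{ij}\;,
\qquad j\ne i\;.
\end{equation}
We claim that $\pi_i=\prod_{j\ne i}\gamma_{ij}$ is at least $(\rho/2)^{n-1}$.

If $k=n$, then $\prod_j(\mu_i(0)-\mu_j(s))$ is a polynomial in $s$ with leading term $\pm s^n$.
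Cauchy's estimate and \eqref{eq:move} give
\[
\rho^n\le2^{n-1}\pi_i\min_{j\ne i}\gamma_{ij}\le2^n\pi_i^{n/(n-1)}\;,
\]
as claimed. If $k=n-1$, one branch, say $\mu_n$, vanishes identically. The coefficient of
$s^{n-1}$ in $\det(zI-M(d)-sQ)$ is $\pm z$, so $\prod_{j<n}(\mu_i(0)-\mu_j(s))$ is a polynomial
in $s$ with leading term $\pm s^{n-1}$. Bounding the factor $j=i$, when it is present, by
$\gamma_{in}$, we get $\rho^{n-1}\le2^{n-1}\pi_i$. This proves the claim.

The $i$-th spectral projection of $M(d)$ is
$\prod_{j\ne i}(M(d)-\mu_j(0)I)/(\mu_i(0)-\mu_j(0))$. Since $\|M(d)\|\le2$, its norm is at most
$4^{n-1}/\pi_i\le(8/\rho)^{n-1}$.
\end{proof}

We use the following case of a theorem of Basu and Lerario \cite[Theorem 1.1]{BL21}. Let
$Z\subset\R^N$, $N\ge2$, have dimension at most $N-1$ and be the common zero set of finitely
many polynomials of degree at most $\Delta$. If $d$ is uniformly distributed in a ball of
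radius $\sigma$, then
\begin{equation}
\label{eq:tube}
\mathbb P\{\dist(d,Z)\le t\sigma\}\le16\,eN\Delta\,t
\qquad\mbox{for }0<t\le\frac1{(4\Delta+1)(N-1)}\;.
\end{equation}

\begin{theorem}
\label{thm:pc}
There is an absolute constant $C_1$ with the following property. For every pattern ${\rm P}$
and every $A\in\PC^{n,n}$ with distinct eigenvalues and $\|A\|\le1$,
\[
\min\{w_{\PC}(A),1\}\le C_1n^4\,\kappa(A)^{-1/(n-1)}\;.
\]
For the upper bidiagonal pattern, $1/(n-1)$ cannot be replaced by a larger number, even with an
arbitrary constant depending on $n$.
\end{theorem}

\begin{proof}
Put $\sigma=\min\{w_{\PC}(A),1\}$, so that $M(d)$ is diagonalizable for $\|d\|<\sigma$.
Consider a torus $\{|d_l|=\rho_l,\ 1\le l\le k\}$ in this ball, and apply Lemma \ref{lem:sub}
to one coordinate after another. At each stage the starting matrix has distinct eigenvalues
for almost all values of the earlier coordinates. As $\log\kappa\ge0$, Tonelli's theorem shows
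that $\log\kappa(A)$ is at most the mean of $\log\kappa(M(d))$ over the torus. The uniform
distribution on the ball is a mixture of the uniform distributions on such tori. Therefore, by
Lemma \ref{lem:typ},
\[
\frac{\log\kappa(A)}{n-1}\le\log\frac{128\,n}\sigma+\mathbb E\log\frac\sigma{R(d)}\;.
\]
From \eqref{eq:tube} with $N=2k$ and $\Delta=n^2$ we obtain
$\mathbb P\{R(d)\le t\sigma\}\le100\,n^3t$ for all $t>0$, the bound being trivial when
$t\ge1/(100n^3)$. The expectation is thus at most $1+\log(100n^3)$, which proves the
inequality.

For sharpness we use a standard example. Let $A_t$ have ones on the superdiagonal and
$t,2t,\dots,nt$ on the diagonal, with $0<t\le1/n$. Then $\|A_t\|\le2$ and
$w_{\PC}(A_t)\ge t/\sqrt2$ in the bidiagonal pattern. The $(1,n)$ entry of the resolvent is
$\prod_j(z-jt)^{-1}$, so $\kappa(A_t)\ge(nt)^{1-n}$. It remains to let $t\to0$ in $A_t/2$.
\end{proof}

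\section{Real sparsity patterns}
\label{sec:6}

Each of the two constraints leaves a weaker form of \eqref{eq:wil} in force. Together they can
destroy it.

\begin{theorem}
\label{thm:pr}
For every $n\ge7$ there is a matrix $M_0\in\R^{n,n}$ with the following properties, where
${\rm P}$ is the pattern of its nonzero entries.
\begin{enumerate}
\item[1)] $w_{\PR}(M_0)>0$.
\item[2)] For small real $s\ne0$ there are matrices $M_s\in\PR^{n,n}$ with distinct eigenvalues
such that $M_s\to M_0$ and $\kappa(M_s)\to\infty$ as $s\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $n>7$ one adds the direct summand $\diag(8,\dots,n)$, so let $n=7$. Put
\[
M_s=\left(\begin{array}{ccccc|cc}
0&1&0&0&0&0&0\\
-1-s&0&1&0&0&0&0\\
0&-1&-1&1&0&0&0\\
0&0&-1&0&1&0&0\\
0&0&0&-1&0&0&0\\ \hline
0&0&1&0&0&0&1\\
0&0&0&0&0&-1-s/2&0
\end{array}\right)\,.
\]
The leading block, a chain damped only at its middle vertex, and the identity
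\eqref{eq:energy} below are familiar from the theory of sign stability \cite{JKD77}. With
$u=z^2+1$, the two diagonal blocks have characteristic polynomials
\begin{equation}
\label{eq:char}
(z+1)u(u+s)+z(2u+s)\qquad\mbox{and}\qquad u+s/2\;.
\end{equation}
For $s=0$ the first is $(z^2+1)(z^3+z^2+3z+1)$. The cubic has positive derivative on $\R$ and
does not vanish at $\pm\iu$. So each diagonal block of $M_0$ has distinct eigenvalues.

1) Let $B\in\PR^{7,7}$ be so close to $M_0$ that its entries have the same signs and each of
its diagonal blocks $T=(t_{ij})$ and $T'$ has distinct eigenvalues. A multiple eigenvalue $\mu$
of $B$ is then double and common to $T$ and $T'$. Being an eigenvalue of $T'$, it is purely
imaginary. Choose $\alpha_i>0$ with $\alpha_it_{i,i+1}=-\alpha_{i+1}t_{i+1,i}$. If $Tx=\mu x$
with $x\ne0$, the real part of $x^H\diag(\alpha_i)Tx$ gives
\begin{equation}
\label{eq:energy}
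\Re\mu\,\sum_{i=1}^5\alpha_i|x_i|^2=\alpha_3t_{33}|x_3|^2\;.
\end{equation}
Hence $x_3=0$, and $(x,0)$ is an eigenvector of $B$. An eigenvector $x'$ of $T'$ for $\mu$
gives a second one, $(0,x')$. Thus $B$ is diagonalizable.

2) Let $\lambda=\iu+O(s)$ be the eigenvalue of the leading block of $M_s$ near $\iu$, and let
$u=\lambda^2+1=O(s)$. By \eqref{eq:char}, $u+s/2=-(\lambda+1)u(u+s)/(2\lambda)$, and so
\[
u=-\frac s2+O(s^2)\;,\qquad u+\frac s2=\frac{1-\iu}8\,s^2+O(s^3)\;.
\]
In particular, $M_s$ has distinct eigenvalues for small $s\ne0$. Normalize the right
eigenvector for $\lambda$ by $x_5=1$. Rows $5,4,3,2$ give $x_4=-\lambda$ and $x_3=u$, and show
that $x_2$ and $x_1$ are bounded. Rows $6$ and $7$ give $x_6=\lambda u/(u+s/2)$, whose modulus
is of order $1/|s|$. The unit left eigenvector $y$ has $y_6=y_7=0$, so $|y^Hx|$ is bounded.
Therefore $\kappa(\lambda)=\|x\|/|y^Hx|\to\infty$.
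\end{proof}

\section{Consequences for computing the distance to defectivity}
\label{sec:7}

Let $A\in\cS$ have distinct eigenvalues and let $\delta>0$. We formalize the $\delta$-distance
of \cite{BGMN14} as the infimum $\eps^\delta_\cS(A)$ of $\|B-A\|_F$ over all $B\in\cS$ which are
defective or have a simple eigenvalue with $|y^Hx|\le\delta$. Clearly
$\eps^\delta_\cS(A)\le w_\cS(A)$.

\begin{corollary}
\label{cor:err}
If $\|A\|\le1$ and $w_\cS(A)\le1$, then
\[
w_\cS(A)-\eps^\delta_\cS(A)\le
\begin{cases}
\min\{600\,n\delta,\,28\,\delta^{3/4}\}&\mbox{for }\cS=\R^{n,n}\;,\\[1mm]
2C_1n^4\delta^{1/(n-1)}&\mbox{for }\cS=\PC^{n,n}\;.
\end{cases}
\]
\end{corollary}

\begin{proof}
We may assume $\eps^\delta_\cS(A)<w_\cS(A)$. Let $B$ be admissible in the infimum, with
$\|B-A\|_F<w_\cS(A)$. Then $B$ has a simple eigenvalue with $|y^Hx|\le\delta$, and both
$\|B\|$ and $w_\cS(B)$ are less than $2$. All but finitely many matrices $B'$ on the segment
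from $A$ to $B$ have distinct eigenvalues. Applying Theorem \ref{thm:up} or \ref{thm:pc} to
$B'/2$ and letting $B'\to B$, we bound $w_\cS(B)$ by the stated quantity. Finally,
$w_\cS(A)\le\|B-A\|_F+w_\cS(B)$.
\end{proof}

\begin{corollary}
\label{cor:fail}
Let ${\rm P}$ be the pattern of Theorem {\rm\ref{thm:pr}}. For every $K>1$ there is a nonempty
open set of matrices $A\in\PR^{n,n}$ with distinct eigenvalues such that
\[
\eps^\delta_{\PR}(A)\le w_{\PR}(A)/K\qquad\mbox{for all }\delta>0\;.
\]
\end{corollary}

\begin{proof}
Letting $s\to0$ in $M_s$ gives $\eps^\delta_{\PR}(A)\le\|A-M_0\|_F$ for every $\delta>0$,
whereas $w_{\PR}(A)\ge w_{\PR}(M_0)-\|A-M_0\|_F$. Take the matrices with distinct eigenvalues
such that $\|A-M_0\|_F<w_{\PR}(M_0)/(K+1)$.
\end{proof}

\begin{remark}
The examples of Theorems \ref{thm:low} and \ref{thm:pc} have $\eps^\delta_\cS=0$. After
rescaling, they show that the first bound of Corollary \ref{cor:err} has the optimal order for
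matrices of order at most $n$, $n\ge3$, and that the second has the optimal exponent. These are
statements about the worst matrix for a given $\delta$, and they are compatible with the
generic error $O(\delta^2)$ discussed in \cite{BGMN14} for a fixed complex matrix. Corollary
\ref{cor:fail} instead concerns fixed matrices. For them, even a globally exact minimization of
$|y^Hx|$, followed by the limit $\delta\to0$, does not give an upper bound for $w_{\PR}(A)$. By
compactness, the limit does remain an upper bound for the structured distance to a multiple
eigenvalue.
\end{remark}

\begin{remark}
We do not claim that the factor $n^4$ in Theorem \ref{thm:pc} or the order $7$ in Theorem
\ref{thm:pr} is the smallest possible.
\end{remark}

\end{document}
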